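# Pure Differential Privacy in Any Norm with Logarithmically Many Random Bits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard differentially private (DP) mechanisms spend at least one random bit on each of the $d$ coordinates they release. It is now known that $O(\log d)$ bits suffice. Under pure DP, however, the best polynomial-time mechanism with so few bits is specific to the $\ell_\infty$ norm. It loses a factor $\log d$ in that norm, and a factor $\sqrt d\log d$ when applied to Euclidean sensitivity. We give an $\epsilon$-DP mechanism for every norm that runs in expected polynomial time and reads $O(\log d)$ expected bits of a single uniform scalar. Its error is the optimal $O(d/\epsilon)$ in $\ell_p$ for all $2\le p\le\infty$, and $O(d\log d/\epsilon)$ in any norm. The mechanism uses one fixed public string of polynomial length, which serves all inputs and any number of runs. As a consequence, the optimal pure-DP rates for convex learning from $n$ samples are attained in polynomial time with $O(\log d\cdot\log\log n)$ random bits.

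## I. Introduction

Many private learning algorithms reduce to releasing a vector whose sensitivity is bounded in some norm. Counts have bounded $\ell_\infty$ sensitivity, minimizers of regularized losses have bounded Euclidean sensitivity, and each workload of linear queries defines a norm of its own. Under pure DP [1], the $K$-norm mechanism [2] handles all of these with optimal error $\Theta(d/\epsilon)$.

Such mechanisms consume a great deal of secret randomness. The 2020 US Census was estimated to need 90 terabytes [3], and private training of a language model can need petabytes [4]. A pseudorandom generator reduces this cost, but then privacy holds only against computationally bounded adversaries.

### A. Low-Randomness Mechanisms

Canonne, Su and Vadhan [5] showed that $d$ counts can be released with $O(\log d)$ expected random bits, at a polynomial cost in accuracy. They asked for a polynomial-time mechanism, which Ghentiyala [6] provided with similar accuracy. Ghentiyala, Kamath, Kumar and Manurangsi [7] then gave a low-randomness analog of the $K$-norm mechanism, with optimal $\ell_\infty$ error $O(d/\epsilon)$.

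The efficient version in [7] covers only $\ell_\infty$ and has error $O(d\log d/\epsilon)$. For a general statistic of Euclidean sensitivity one, comparing norms turns this into $O(d^{3/2}\log d/\epsilon)$. The same loss passes to learning algorithms built on it. We therefore ask:

> ***Can a pure-DP mechanism have optimal error, polynomial running time and logarithmic randomness at once, in the norms that learning requires?***

### B. Summary of Contributions

We answer this question for mechanisms that may read a fixed public string.

- We construct a codebook whose points near any input are few and can be listed quickly, at every distance scale. The mechanism selects one codeword using one random scalar (Sec. IV).

- We prove that it is $\epsilon$-DP, runs in expected polynomial time and reads $O(\log d)$ expected bits. Its error is $O(d/\epsilon)$ in $\ell_p$ for $2\le p\le\infty$, and $O(d\log d/\epsilon)$ in any norm. For every sensitivity body, it can also match the Euclidean error of the $K$-norm mechanism within $O(\log^2d)$ (Secs. V, VI).

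- We obtain the optimal pure-DP excess empirical and population risks for convex learning with $O(\log d\cdot\log\log n)$ expected random bits (Sec. VII).

## II. Related Work

### A. Randomness Complexity of Differential Privacy

Saving randomness by keeping few possible outputs near each input is the idea of [5], which builds on secluded partitions [8]. The closest work to ours is [7]. Kalinin and Pagh [4] separate public from secret randomness. Their dithered Gaussian mechanism uses a constant number of secret bits per coordinate at near-Gaussian accuracy.

Our output law is an exponential mechanism [9], sampled in the manner of Knuth and Yao [10]. Our learning algorithm uses the localization method of [11], applied to pure DP in [12].

### B. Coverings and Decoding

Rogers [13] showed that translates of any convex body cover space with density polynomial in $d$. Rounding with cells of small surface area was studied by Kindler, O'Donnell, Rao and Wigderson [14]. Naor [15] partitions a normed space using an auxiliary body in place of its unit ball, as we do. These constructions do not come with fast decoders, an obstacle emphasized by Hopkins et al. [16].

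Our decoder merges and filters lists along a binary tree, following Wagner's algorithm [17]. Its analysis controls all partial assignments by induction, an idea from the polynomial concentration method of Kim and Vu [18].

## III. Preliminaries

### A. System Model

A norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $\mathcal K$ is given by an oracle that evaluates it to any requested precision. We assume it is within a factor $2^{\mathrm{poly}(d)}$ of the Euclidean norm. The input is a rational vector $f$ that changes by at most $1$ in norm when one record changes.

A mechanism reads fair random bits, which we count. It also reads a **public string** of $\mathrm{poly}(d)$ bits that depends only on the norm. Polynomial time means polynomial in $d$ and the bit lengths of $f$ and $\epsilon$.

For a symmetric convex body $K$, let $\|\cdot\|_K$ be its norm and $\|g\|_K^*=\max_{z\in K}\langle g,z\rangle$ its dual norm. The letter $C$ denotes absolute constants.

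### B. Differential Privacy and the $K$-Norm Mechanism

**Definition III.1.** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]$ for all events $E$ and all datasets $X,X'$ that differ in one record.

The $K$-norm mechanism adds noise with density proportional to $e^{-\epsilon\|z\|}$. Its expected error is $d/\epsilon$, which a packing argument shows is optimal up to a constant for $\epsilon\le1$ [2]. Its root-mean-square (RMS) Euclidean error is $\Theta(d\sqrt{\operatorname{tr}\Sigma}/\epsilon)$, where $\Sigma$ is the covariance of the uniform law on $\mathcal K$.

We use three known results.

**Result III.2** (Convex minimization [19, Ch. 4]). The minimum of a Lipschitz convex function over a symmetric convex body, both given by oracles, can be computed deterministically within $2^{-\ell}$. The time is polynomial in $\ell$, the dimension, and the bit lengths of the Lipschitz constant and the inner and outer radii.

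**Result III.3** (Limited independence [20]). Let $k\ge4$ be even. If $X$ is a sum of $k$-wise independent variables in $[0,1]$ and $\mu=\mathbb EX$, then
$$\Pr[|X-\mu|\ge t]\le8\big((k\mu+k^2)/t^2\big)^{k/2}.$$

**Result III.4** (Positions of convex bodies). Let $\vartheta$ be uniform on the Euclidean unit sphere.

1. Every symmetric convex body has a linear image $K$ with $\mathbb E\|\vartheta\|_K\cdot\mathbb E\|\vartheta\|_K^*\le C\log d$ (Figiel, Tomczak-Jaegermann and Pisier; see [21]).
2. If the uniform law on a symmetric convex body $K$ has identity covariance, then $\mathbb E\|\vartheta\|_K^*\le C\sqrt d\log^2d$ [22]. Also, $K$ lies between the Euclidean balls of radii $1$ and $d+1$ [23].

### C. Challenges and Motivation

A mechanism that reads $O(\log d)$ expected bits has outputs of probability $1/\mathrm{poly}(d)$. Pure DP forces such an output to keep probability $e^{-\epsilon r}/\mathrm{poly}(d)$ at every input $r$ steps away. Thus *the outputs must be controlled at every distance from every input*.

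It suffices to find a body $B$, a small copy $K$ of $\mathcal K$, and a codebook with between $1$ and $\mathrm{poly}(d)e^r$ points in each translate of $B+rK$ for $r\ge2$. This calls for a body whose volume grows slowly under enlargement. Cubes are easy to search, but their volume grows $\sqrt d$ times too fast under Euclidean enlargement. We use a body that grows as slowly as a ball, up to a constant, and yet fills a $1/\mathrm{poly}(d)$ fraction of the product of its two halves.

## IV. Methodology

### A. Bodies and Codebook

**Tree.** We assume
$$d=mb,\qquad m=2^h,\qquad a=2h,\qquad b=2a,$$
where $h$ exceeds a large absolute constant. Padding achieves this with a constant-factor increase in dimension. Note that $d^2\le2^b\le d^4$.

Place $m$ blocks of $b$ coordinates at the leaves of a complete binary tree. We identify a node $v$ with the coordinates below it and call its children $v',v''$. For a point $x$ or the body $K$ below, $x_v$ and $K_v$ denote projections onto $\mathbb R^v$.

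**Bodies.** Fix $p\in[2,\infty]$ with conjugate exponent $q$, and let $\tau=2^{-10}$. At a leaf, set $U_v(z)=\hat U_v(z)=\|z\|_p^2$. At an internal node, set
$$U_v=(U_{v'}+U_{v''})^2,\qquad \hat U_v=\big(\max\{\hat U_{v'},\tau\}+\max\{\hat U_{v''},\tau\}\big)^2.$$
These functions are even and convex, and $\hat U_v\ge U_v$. Define
$$D_v=\{U_v\le1\},\quad B_v=\{\hat U_v\le1\},\quad Q_v=\{\hat U_v\le\tau\},\quad V_v=\operatorname{vol}D_v.$$
Then $Q_v\subseteq B_v\subseteq D_v$ and $B_v\subseteq B_{v'}\times B_{v''}$. Every block of a point of $D_v$ has $\ell_p$ norm at most $1$. At the root we omit the subscript.

**Scales.** Choose powers of two $\gamma,\eta,P$ with
$$2^{-8}<\gamma b^{1/p}\le2^{-7},\qquad \tfrac12d^{-3}<\eta\le d^{-3},\qquad 4d^2\le\gamma P<8d^2.$$
At a leaf, set $\rho_v=\gamma^{-b}$ and $L=\rho_vV_v$. The unit ball of $\ell_p^b$ has volume between $(2b^{-1/p})^b$ and $(2eb^{-1/p})^b$, so
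$$2^{8b}\le L\le2^{11b}=\mathrm{poly}(d).$$
At an internal node, let $\rho_v$ be a power of two with $L\le\rho_vV_v\le4L$, and put $\theta_v=\rho_v/(\rho_{v'}\rho_{v''})$. Lemma V.4(a) below gives $1/(16L)\le\theta_v\le1$.

**Codebook.** Independently for each node, draw a $d^2$-wise independent hash function $H_v$ on $(\mathbb Z/P\mathbb Z)^v$. Its values are uniform on $\eta\mathbb Z^b\cap[0,\gamma)^b$ at a leaf, and on $\{0,\dots,1/\theta_v-1\}$ elsewhere. Random polynomials over a binary field give such functions with $\mathrm{poly}(d)$ bits. Define
$$\Lambda_v=\begin{cases}\{\gamma n+H_v(n):n\in\mathbb Z^b\},&v\text{ a leaf},\\ \{c\in\Lambda_{v'}\times\Lambda_{v''}:H_v(\lfloor c/\gamma\rfloor)=0\},&\text{otherwise.}\end{cases}$$
The set $\Lambda_v$ has expected density $\rho_v$ and period $\gamma P$ in each coordinate. It has at most one point in each half-open cell of the $\gamma$-grid.

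### B. Scoring and Release

The mechanism has two further parameters: an invertible rational matrix $T$, and a symmetric convex body $F$ of acceptable errors, given by an oracle. Put $K=T\mathcal K$ and $S=B\cap F$. Define
$$s(z)=\min_{y\in S}\|z-y\|_K,\qquad A_v(r)=B_v+rK_v.$$
The public string holds the hash functions and the descriptions of $T$ and $F$.

> **Algorithm 1: Release from one random scalar**
>
> **Input:** statistic $f$, privacy level $\epsilon$, public string.
>
> 1. Set $x=(\epsilon/10)Tf$. Let $\pi_x(c)\propto e^{-5s(c-x)}$ for $c\in\Lambda$.
> 2. Let $\omega$ be uniform on $[0,1)$, with bits read on demand. Set $p_0=0$.
> 3. For $j=1,2,\dots$:
>    - List the codewords near $x$ and compute dyadic numbers $p_j(c)$ with $p_{j-1}\le p_j\le\pi_x$ and $\sum_cp_j(c)\ge1-2^{-j}$.
>    - Assign to each $c$ the next unused subinterval of $[0,1)$ of length $p_j(c)-p_{j-1}(c)$.
>    - If $\omega$ lies in an interval assigned to $c$, return $\hat f=(10/\epsilon)T^{-1}c$.

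The computation of $p_j$ is specified in the proof of Theorem V.2.

## V. Accuracy and Complexity Analysis

We first analyze the mechanism under three conditions, and then choose $T$ and $F$ to meet them.

**Assumption V.1.**

1. $\operatorname{vol}(D_v+rK_v)\le e^rV_v$ for every node $v$ and every $r\ge0$.
2. $\operatorname{vol}(D\cap F)\ge\frac34V$.
3. $[-d^{-3},d^{-3}]^d\subseteq K$.

### A. Main Guarantee and Discussion

**Theorem V.2.** *Under Assumption V.1, with probability at least $1-2^{-d}$ over the hash functions, the following holds for all $f$ and $\epsilon$ simultaneously. Algorithm 1 samples exactly from $\pi_x$, runs in expected polynomial time and reads $O(\log d)$ expected bits. Moreover,*
$$\hat f-f\in\frac{10}{\epsilon}\big(T^{-1}F+s\,\mathcal K\big),\qquad\text{where }s=s(c-x)\text{ and }\ \mathbb Es^2=O(\log^2d).$$

**Discussion.** Because the guarantee holds for all inputs at once, the data may depend on the public string, and the string never has to be redrawn.

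**Corollary V.3.** *For each of the following guarantees, there is a public string with which Algorithm 1 achieves it, is $\epsilon$-DP, runs in expected polynomial time and reads $O(\log d)$ expected bits.*

1. *If the norm is $\ell_p$ with $2\le p\le\infty$, the RMS error in that norm is $O(d/\epsilon)$.*
2. *For any norm, the RMS error in that norm is $O(d\log d/\epsilon)$.*
3. *For any norm, the RMS Euclidean error is $O(d\log^2d\,\sqrt{\operatorname{tr}\Sigma}/\epsilon)$.*

*In case 1, $T$ and $F$ are explicit, and random hash functions work with probability at least $1-2^{-d}$.*

**Discussion.** The error in case 1 is optimal up to a constant. It improves on the efficient mechanism of [7] by a factor $\log d$ in $\ell_\infty$ and by $\sqrt d\log d$ in $\ell_2$. For counting queries with $\epsilon\le1/d$, the number of bits is also optimal [5], [7].

### B. Proof of Theoretical Results

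The proof rests on three lemmas, proved in the Appendix. The first describes the bodies. Part (b) controls their growth and part (c) controls their sections.

**Lemma V.4.** *For every node $v$:*

*(a) $\operatorname{vol}B_v\ge\frac34V_v$ and $\operatorname{vol}Q_v\ge\frac34\tau^aV_v$. If $v$ is internal, then $V_v=\kappa V_{v'}V_{v''}$, where $\kappa=\binom{2a}{a}^{-1}\ge2^{-b}$.*

*(b) There is a random vector $G_v$, supported on the coordinates of $v$, whose blocks satisfy $\mathbb E\|G_{v,i}\|_q^2\le6b^2$. For every symmetric convex body $K$ and every $r\ge0$,*
$$\operatorname{vol}(D_v+rK_v)\le V_v\exp\big(r\,\mathbb E\|G_v\|_K^*\big).$$

*(c) Let $I$ be a family of disjoint nodes in the subtree of $v$, and let $\Pi$ project onto the remaining coordinates of $v$. Then*
$$\operatorname{vol}(\Pi A_v(r))\prod_{w\in I}\operatorname{vol}Q_w\le\operatorname{vol}A_v(r).$$

The second lemma turns these volume bounds into counts that hold everywhere. Put $N=200L$.

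**Lemma V.5.** *Under Assumption V.1, with probability at least $1-2^{-d}$, all $x\in\mathbb R^d$, all nodes $v$ and all $r\ge0$ satisfy*
$$|\Lambda_v\cap(x_v+A_v(r))|\le Ne^r,\qquad\Lambda\cap(x+S+2K)\ne\emptyset.\tag{1}$$

We call the public string *good* if (1) holds.

**Lemma V.6.** *Under Assumption V.1 and for a good string, one can deterministically list at most $Ne^{r+1}$ codewords, including all those in $x+A(r)$. The time is $e^{2r}$ times a polynomial in $d$, $r$ and the bit length of $x$.*

**Proof of Theorem V.2.** Fix a good string, and let $\Psi_x=\sum_{c\in\Lambda}e^{-5s(c-x)}$.

*Accuracy.* The second part of (1) gives $\Psi_x\ge e^{-10}>2^{-15}$. Since $S\subseteq B$, a codeword with $s(c-x)\le r$ lies in $x+A(r)$. Hence
$$\sum_{c:\,s(c-x)>r}e^{-5s(c-x)}\le\sum_{i\ge0}Ne^{r+i+1}e^{-5(r+i)}\le3Ne^{-4r}.\tag{2}$$
So $\pi_x$ is well defined, and $\Pr[s>r]\le CNe^{-4r}$ under it. This gives $\mathbb Es^2=O(\log^2N)=O(\log^2d)$. By definition, $c-x\in F+sK$, which is the claimed inclusion.

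*Computing $p_j$.* Let $\xi=2^{-j-17}$, and let $r_j$ be the least integer with $3Ne^{-4r_j}\le\xi$. Apply Lemma V.6 with $r=r_j$. By (2), the unlisted codewords have total weight at most $\xi$.

The body $S$ lies in $[-1,1]^d$ and has volume at least $V/2\ge2^{-\mathrm{poly}(d)}$, so its inner radius is at least $2^{-\mathrm{poly}(d)}$. Result III.2 therefore lets us evaluate $s$. Compute nonnegative rational lower bounds $w(c)$ on the listed weights, with total deficit at most $\xi$. Then $\Psi':=2\xi+\sum_cw(c)\ge\Psi_x$, and
$$\frac{w(c)}{\Psi'}\le\pi_x(c),\qquad\sum_c\frac{w(c)}{\Psi'}=1-\frac{2\xi}{\Psi'}\ge1-2^{-j-1}.$$
Round these ratios down to multiples of $2^{-\ell_j}$, where $\ell_j=\lceil\log_2(2^{j+1}Ne^{r_j+1})\rceil$. This loses at most $2^{-j-1}$ in total. Let $p_j$ be the pointwise maximum of the result and $p_{j-1}$.

*Exactness and cost.* We have $p_j\le\pi_x$ and $\sum_cp_j(c)\to1$. So the intervals assigned to $c$ have total length exactly $\pi_x(c)$.

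Stage $j$ is reached with probability at most $2^{1-j}$. Its interval endpoints are multiples of $2^{-\ell_j}$, so it needs only the first $\ell_j=O(j+\log d)$ bits of $\omega$. Since $e^{2r_j}=O(\sqrt N\,2^{j/2})$, its running time is $2^{j/2}$ times a polynomial in $j$ and the input size. Summing over $j$ gives both expectations. ∎

**Proof of Corollary V.3.** Privacy is Theorem VI.1. To pad the dimension, append zeros to $f$ and discard the extra output coordinates. In case 1, use the $\ell_p$ norm on the larger space. Otherwise, take the product of $\mathcal K$ with a cube small enough that $\operatorname{tr}\Sigma$ at most doubles.

*Case 1.* Since $q\le2$, Lemma V.4(b) and Jensen's inequality give $\mathbb E\|G_v\|_q\le3bm^{1/q}$. Let $\sigma$ be an integer in $[3bm^{1/q},4bm^{1/q}]$, and let $T$ be division by $\sigma$. Conditions 1 and 3 of Assumption V.1 follow.

Every point of $D$ has $\ell_p$ norm at most $m^{1/p}$, so $D\subseteq F:=4dK$. This gives condition 2, and the error is at most $10(4d+s)/\epsilon$.

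*Cases 2 and 3.* Take $p=2$, and write $|\cdot|$ for the norm in which the error is measured. For an invertible $T_1$, put
$$K_1=T_1\mathcal K,\qquad M^*=\mathbb E\|\vartheta\|_{K_1}^*,\qquad M=\mathbb E|T_1^{-1}\vartheta|.$$
Let $R$ be a uniformly random rotation, and let $Y_v=\mathbb E_{G_v}\|G_v\|_{RK_1}^*$. The $L^4$ and $L^1$ averages of any norm on the sphere are comparable, by the Kahane–Khintchine inequality [21]. If $v$ has $m_v$ leaves, Minkowski's integral inequality therefore gives
$$(\mathbb E_RY_v^4)^{1/4}\le CM^*\,\mathbb E\|G_v\|_2\le3CM^*b\sqrt{m_v}.$$
Since $\sum_vm_v^2\le2m^2$, we get $\mathbb E_R\max_vY_v=O(M^*b\sqrt m)$.

A uniform point $Z$ of $D$ has $\|Z\|_2\le\sqrt m$, so $\mathbb E_R\mathbb E_Z|T_1^{-1}R^{-1}Z|\le M\sqrt m$. By Markov's inequality, there are $R$ and $\sigma=O(M^*b\sqrt m)$ with
$$\max_vY_v\le\sigma/2,\qquad\mathbb E_Z|T_1^{-1}R^{-1}Z|\le3M\sqrt m.$$
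Set
$$T=RT_1/\sigma,\qquad t=24\sigma M\sqrt m=O(dMM^*),\qquad F=\{z:|T^{-1}z|\le t\}.$$
Then $\mathbb E\|G_v\|_K^*\le1/2$ and $\mathbb E|T^{-1}Z|\le t/8$. Conditions 1 and 2 follow, with a factor of two to spare.

In case 2, choose $T_1$ by part 1 of Result III.4, so that $t=O(d\log d)$. The maximum of a norm on the sphere is at most $C\sqrt d$ times its mean. On the cube in condition 3 we thus have $\|z\|_K\le C\sigma Md^{-2}\le1/2$. The error is at most $10(t+s)/\epsilon$.

In case 3, take $T_1=\Sigma^{-1/2}$. Then $M\le\sqrt{\operatorname{tr}\Sigma/d}$, and part 2 of Result III.4 gives $t=O(d\log^2d\sqrt{\operatorname{tr}\Sigma})$. It also gives $\|z\|_K\le\sigma d^{-5/2}\le1/2$ on the cube, and bounds the Euclidean error by $10(t+s(d+1)\sqrt{\operatorname{tr}\Sigma})/\epsilon$.

In both cases, the spare factors of two allow $T$ and $t$ to be rounded to $\mathrm{poly}(d)$ bits. ∎

## VI. Privacy Analysis

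### A. Threat Model

The adversary is computationally unbounded. It knows the public string, may choose the neighboring datasets after seeing it, and observes the output. It does not observe $\omega$, the number of bits read or the running time.

### B. Differential Privacy Guarantee

**Theorem VI.1.** *Under Assumption V.1, Algorithm 1 is $\epsilon$-DP for every good public string.*

*Proof.* Neighboring datasets give points with $\|x-x'\|_K\le\epsilon/10$. The score $s$ is $1$-Lipschitz in $\|\cdot\|_K$, so each weight $e^{-5s(c-x)}$ changes by a factor of at most $e^{\epsilon/2}$. So does the sum of the weights. Hence $\pi_x(c)\le e^\epsilon\pi_{x'}(c)$ for all $c$. The algorithm samples exactly from $\pi_x$ and outputs a fixed function of $c$. ∎

## VII. Application to Convex Learning

Let $\mathcal W\subset\mathbb R^d$ be closed and convex, with Euclidean diameter at most $1$. Each of $n$ records defines a convex $1$-Lipschitz loss. We assume subgradient and projection oracles, and $\epsilon\le1$.

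**Theorem VII.1.** *Given a good public string for $\ell_2$, there are $\epsilon$-DP algorithms whose expected excess empirical risk and expected excess population risk are, respectively,*
$$O\Big(\frac d{n\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac1{\sqrt n}+\frac d{n\epsilon}\Big).$$
*Both run in expected polynomial time and read $O(\log d\cdot\log\log n)$ expected bits.*

**Discussion.** These rates are optimal even with unlimited time and randomness [12], [24]. We use localization [11], with a doubly exponential schedule to keep the number of releases small.

*Proof.* Let $\Phi$ be the relevant risk and $\alpha$ the claimed rate. We may assume that $\alpha$ is below a small constant. Put $g_i=2^{\lceil1.5^i\rceil}$ and $\lambda_i=\alpha g_i$. Let $J=O(\log\log n)$ be the first index with $g_J\ge\alpha^{-2}$.

For empirical risk, phase $i\le J$ uses all $n_i=n$ records and budget $\epsilon_i=2^{-i}\epsilon$. For population risk, it uses $n_i=\lfloor2^{-i}n\rfloor$ fresh records and budget $\epsilon_i=\epsilon$. Let $\Phi_i$ be the average loss of these records. Starting from a fixed $w_0\in\mathcal W$, define
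$$\hat w_i=\arg\min_{w\in\mathcal W}\ \Phi_i(w)+\tfrac{\lambda_i}2\|w-w_{i-1}\|_2^2.$$
By strong convexity, $\hat w_i$ has sensitivity at most $2/(\lambda_in_i)$. The deterministic subgradient method finds a rational point within $1/(\lambda_in_i)$ of it in polynomial time. That point has sensitivity at most $4/(\lambda_in_i)$. Release it by Corollary V.3 with budget $\epsilon_i$, and project onto $\mathcal W$ to get $w_i$. The output is $w_J$.

Privacy follows from basic composition in the first case and from disjointness of the batches in the second. The time and randomness bounds add over the $J$ phases.

Let $\hat w_0$ minimize $\Phi$. Since $n_i\epsilon_i\ge2^{-i-1}n\epsilon$, Corollary V.3 and the diameter bound give
$$\mathbb E\|w_i-\hat w_i\|_2^2\le C4^i/g_i^2\qquad(0\le i\le J).$$
Comparing $\hat w_i$ with $\hat w_{i-1}$ in the objective of phase $i$ gives
$$\mathbb E[\Phi(\hat w_i)-\Phi(\hat w_{i-1})]\le\tfrac{\lambda_i}2\mathbb E\|\hat w_{i-1}-w_{i-1}\|_2^2+e_i.$$
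Here $e_i=0$ for empirical risk. For population risk, $e_i=4/(\lambda_in_i)$ by the stability of regularized minimization [25], because $\hat w_{i-1}$ and $w_{i-1}$ are independent of batch $i$. In that case $\sum_ie_i=O(1/(\alpha n))=O(\alpha)$.

Summing over the phases and using $g_i\le2g_{i-1}^{3/2}$,
$$\mathbb E\Phi(w_J)-\Phi(\hat w_0)\le C\alpha\sum_{i\ge1}\frac{4^i}{\sqrt{g_{i-1}}}+\sum_ie_i+\frac{C2^J}{g_J}=O(\alpha).$$
The last term is $O(\alpha)$ because $2^J=O(\sqrt{g_J})$. ∎

## VIII. Conclusion and Future Work

Given one fixed public string, pure DP admits optimal error, polynomial time and logarithmic randomness together in $\ell_p$ for $p\ge2$. In every other norm, the error is within $O(\log d)$ of optimal.

Three limitations remain. First, we do not know how to construct a good string deterministically or verify one efficiently, and for general norms we only proved that $T$ exists. Second, we do not know whether the factor $\log d$ for general norms is needed. Third, the polynomial in the running time has large degree, so the mechanism is not yet practical.

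## Appendix

### A. Proof of Lemma V.4

**Polar coordinates.** At height $j$, the function $U_v$ is homogeneous of degree $2^{j+1}$ on a space of dimension $d_v=a2^{j+1}$. Thus $U_v^a=\|\cdot\|_{D_v}^{d_v}$ and $\operatorname{vol}\{U_v\le u\}=u^aV_v$. Lebesgue measure is the product of $V_v\,au^{a-1}du$ and the *cone measure*, which is the law of the radial projection to $\partial D_v$ of a uniform point of $D_v$.

For a child $w$ of $v$, set $\beta_w=U_w/(U_{v'}+U_{v''})$. Then
$$U_w=\beta_w\sqrt{U_v}.\tag{3}$$
Polar coordinates in both children give the radial density $V_{v'}V_{v''}a^2(u'u'')^{a-1}$. Integrating over $u'+u''\le1$ gives $V_v=\kappa V_{v'}V_{v''}$.

Now change variables to $u'+u''$ and $\beta_{v'}$. Under the cone measure, $\beta_{v'}$ has law $\mathrm{Beta}(a,a)$. It is independent of the directions of the two children, which are independent and have their own cone measures. By induction, the splits at distinct internal nodes are independent $\mathrm{Beta}(a,a)$ variables.

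**Part (a).** Let $u\in\{\tau,1\}$, and take a uniform point of $\{U_v\le u\}$. Then
$$\Pr[U_v<u/4]=4^{-a},\qquad\Pr[\beta_w<1/16]\le\binom{2a-1}{a}16^{-a}\le4^{-a}$$
for each proper descendant $w$. With probability at least $1-2m4^{-a}\ge3/4$, none of these events occurs.

In that case, since $1/16=2\sqrt\tau$, equation (3) shows inductively that $U_w\ge\tau$ at every proper descendant. Hence $\hat U_v=U_v\le u$. This proves $\operatorname{vol}\{\hat U_v\le u\}\ge\frac34u^aV_v$.

**Part (b).** Let $Z$ have the cone measure, and put $G_v=a\nabla\log U_v(Z)$. This equals $d_v\nu/\langle Z,\nu\rangle$, where $\nu$ is the outer unit normal at $Z$. The cone measure has density $\langle z,\nu\rangle/(d_vV_v)$ with respect to surface area. The first variation formula for volume therefore gives
$$\frac{d}{dr}\Big|_{r=0^+}\operatorname{vol}(D_v+rK_v)=\int_{\partial D_v}\|\nu\|_K^*=V_v\,\mathbb E\|G_v\|_K^*.$$
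By the Brunn–Minkowski inequality, $\log\operatorname{vol}(D_v+rK_v)$ is concave in $r$. It lies below its tangent at $0$, which proves the volume bound.

Fix a leaf $i$, and let $\beta_1,\dots,\beta_j$ be the ratios on the path from $i$ up to $v$. Put $t_l=2^{1-l}$. The chain rule and (3), with $U_v(Z)=1$, give
$$\|G_{v,i}\|_q=\frac b{\sqrt{U_i}}\prod_l2\beta_l,\qquad U_i=\prod_l\beta_l^{t_l}.$$
For $\beta\sim\mathrm{Beta}(a,a)$ we have $4\mathbb E\beta^2=1+\frac1{2a+1}$. For $t\in[0,1]$, Jensen's inequality gives
$$4\mathbb E\beta^{2-t}\le4(\mathbb E\beta^2)^{1-t/2}\le2^t\Big(1+\frac1{2a+1}\Big).$$
Using independence, $\sum_lt_l\le2$ and $j\le h=a/2$,
$$\mathbb E\|G_{v,i}\|_q^2=b^2\prod_l4\mathbb E\beta_l^{2-t_l}\le4e^{1/4}b^2\le6b^2.$$

**Part (c).** If $I=\{v\}$, the claim follows from $Q_v\subseteq B_v$, with zero-dimensional volume equal to $1$.

Otherwise, take $z\in B_v$ and replace each $z_w$, $w\in I$, by any point of $Q_w$. This makes $\max\{\hat U_w,\tau\}$ as small as possible, so the new point is still in $B_v$. Hence every nonempty fiber of $B_v+rK_v$ under $\Pi$ contains a translate of $\prod_{w\in I}Q_w$. Fubini's theorem gives the claim. ∎

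### B. Proof of Lemma V.5

**A bounding box.** Let $z\in K$ be nonzero. No chord of $D$ parallel to $z$ is longer than $2\|z\|_2/\|z\|_D$. Therefore
$$e^rV\ge\operatorname{vol}(D+r[-z,z])\ge(1+r\|z\|_D)V.$$
Letting $r\to0$ gives $K\subseteq D$. Hence
$$A_v(r)\subseteq(1+r)[-1,1]^v.\tag{4}$$

**Test sets.** For each $x\in\eta\mathbb Z^d\cap[0,\gamma P)^d$, consider the following sets:

- $E=x_u+A_u(r)$, for a node $u$ and an integer $1\le r\le d^2$;
- $E=x+S+K$, for which we take $u$ to be the root and $r=1$.

In both cases $E\subseteq x_u+A_u(r)$. Fix one test set.

Reveal the hash functions in the subtree of $u$ one at a time, children before parents. After $j$ steps, the coordinates of $u$ are partitioned into maximal revealed nodes and unrevealed leaves. Give a maximal revealed node $v$ the measure with mass $1/\rho_v$ at each point of $\Lambda_v$. Give an unrevealed leaf the measure with mass $\eta^b$ at each point of $\eta\mathbb Z^b$.

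Let $I$ be a family of disjoint unrevealed nodes. Each is a union of parts of the partition. Let $y$ assign values in $\eta\mathbb Z$ to their coordinates. Define $X_j(I,y)$ as the mass of the section of $E$ at $y$, under the product measure on the other parts. Put
$$W_I=e^{r+1}V_u\Big/\prod_{w\in I}\operatorname{vol}Q_w.$$

**Initial bound.** Let $\Pi$ project away the coordinates of $I$. The half-open $\eta$-cubes at the grid points of a section are disjoint. By condition 3 of Assumption V.1, they lie in a translate of $\Pi A_u(r+1)$. Lemma V.4(c) and condition 1 then give $X_0(I,y)\le W_I$.

**Increments.** We show that, with high probability,
$$|X_j(I,y)-X_{j-1}(I,y)|\le\frac{W_I}{40m}\tag{5}$$
for all $j$ and all $(I,y)$ with $I$ unrevealed after step $j$.

Condition on the first $j-1$ steps, and suppose (5) has held so far. There are fewer than $2m$ steps, so $X_{j-1}(I',y')\le2W_{I'}$ for every $(I',y')$ allowed after step $j-1$.

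Let $v$ be the node revealed at step $j$. If $v$ lies below a node of $I$, the increment is zero. Otherwise $v$ is disjoint from the nodes of $I$, because all its proper descendants are already revealed. In that case
$$X_j(I,y)=\frac1{\rho_v}\sum_{c\in\Lambda_v}X_{j-1}\big(I\cup\{v\},(y,c)\big).$$
If $v$ is a leaf, this sum has one random term for each $\gamma$-cell, with a uniform offset. If $v$ is internal, it has one term for each point of $\Lambda_{v'}\times\Lambda_{v''}$, retained with probability $\theta_v$. In both cases its conditional mean is $X_{j-1}(I,y)\le2W_I$.

Only cells that meet the box $x_v+(1+r)[-1,1]^v$ contribute, by (4). Their indices are distinct modulo $P$, so the terms are $d^2$-wise independent. Lemma V.4(a) gives
$$\rho_v\operatorname{vol}Q_v\ge\tfrac34L\,2^{-5b}\ge\tfrac34\,2^{3b}\ge d^5.$$
Each term is therefore at most $2W_{I\cup\{v\}}/\rho_v\le2W_I/d^5$.

Divide by this bound and apply Result III.3 with $k=d^2$, $\mu\le d^5$ and $t=d^5/(80m)$. The conditional probability that (5) fails is at most
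$$8\,(12800\,m^2/d^3)^{d^2/2}\le8\cdot2^{-d^2}.$$
There are $2^{O(d\log d)}$ choices of the test set, $j$, $I$, and $y$ within the bounding box. A union bound over the first failure shows that (5) always holds with probability at least $1-2^{-d}$.

**Conclusion.** Take $I=\emptyset$. The final value of $X_j$ is $|\Lambda_u\cap E|/\rho_u$, and it differs from $X_0$ by at most $W_\emptyset/20$.

For the first kind of test set, this gives $|\Lambda_u\cap E|\le2\rho_uW_\emptyset\le8Le^{r+1}$.

For the second kind, the $\eta$-cubes at the grid points of $E$ cover $x+S$. Lemma V.4(a) and condition 2 give $X_0\ge\operatorname{vol}S\ge V/2$. This exceeds $W_\emptyset/20=e^2V/20$, so $E$ contains a codeword.

By periodicity, both conclusions hold for all $x\in\eta\mathbb Z^d$. Any real $x$ differs from a grid point by an element of $K$. This gives the second part of (1). It also gives the first part when $\lceil r\rceil+1\le d^2$, since $8Le^{\lceil r\rceil+2}\le Ne^r$. For larger $r$, each $\gamma$-cell holds at most one codeword, so (4) bounds the count by $(2(1+r)/\gamma+2)^d\le e^r$. ∎

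### C. Proof of Lemma V.6

Let $s_v(z)=\min\{r\ge0:z\in A_v(r)\}$. This is the minimum of $\|(z-y,y')\|_K$ over $y\in B_v$ and values $y'$ of the coordinates outside $v$. Since $K$ lies between two known cubes, $y'$ may be restricted to a box, and Result III.2 evaluates $s_v$ within $1/2$.

Say that $z$ *passes* at $v$ if the computed value is at most $r+1/2$. All points of $A_v(r)$ pass, and every passing point lies in $A_v(r+1)$. At each node we build a list that contains $\Lambda_v\cap(x_v+A_v(r))$ and is contained in $\Lambda_v\cap(x_v+A_v(r+1))$. By (1), it has at most $Ne^{r+1}$ points.

**Leaves.** Admit the $\gamma$-cell with index $n$ if $(\gamma n-x_v)/2$ passes. Since $\gamma[-1,1]^b\subseteq B_v$, every closed cell that meets $x_v+A_v(r)$ is admitted. These cells are connected under touching, because $A_v(r)$ is convex. A breadth-first search through admitted cells, starting at the cell of $x_v$, therefore finds all of them.

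Every admitted cell lies in $x_v+3A_v(r+1)$. By condition 1, there are at most $3^be^{r+1}L$ such cells. Each has fewer than $3^b=\mathrm{poly}(d)$ neighbors. We compute the codeword $c$ of each cell found, and keep it if $c-x_v$ passes.

**Internal nodes.** Form all pairs $c$ from the two child lists. Keep $c$ if $H_v(\lfloor c/\gamma\rfloor)=0$ and $c-x_v$ passes. No required codeword is missed, since $A_v(r)\subseteq A_{v'}(r)\times A_{v''}(r)$. There are at most $N^2e^{2r+2}$ pairs at each of fewer than $m$ internal nodes, which gives the stated time. ∎
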